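# Can Sanitization Amplify Subliminal Signals?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-Sanitized Generation (SSG) cleans model-generated data by geometrically averaging the teacher's probabilities over a group of task-preserving rewrites. Because it reads the teacher's scores, it is not bound by the data-processing inequality. We ask whether it can strengthen a signal that it fails to remove, and answer this for Markov teachers over any finite vocabulary. Suppose the previous token changes next-token odds by at most $\lambda^2$, transition probabilities are bounded below, and the group has at most $k$ elements. There is a sharp threshold at $\lambda_k=(k/(k-1))^k$. On responses of length $n$, the worst-case amplification of KL divergence is $\Theta(1)$ below the threshold, $\Theta(\sqrt n)$ at it, and $\Theta(n)$ above it. Above the threshold, a single nontrivial rewrite can turn vanishing information about the teacher into a full bit, readable by counting tokens. The same threshold governs computation. Up to and including it, a polynomial-time sampler approximates SSG while retaining its exact cancellation guarantee. Beyond it, sampling the sanitized distribution is NP-hard.

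## 1 Introduction

A student model can inherit its teacher's traits from data that appear unrelated to those traits (Cloud et al., 2026). The transfer can occur through faithful paraphrases and can survive data-level defenses (Gisler et al., 2026; Draganov et al., 2026). Anonymous (2027) proposes a defense with an exact guarantee. Their method, SSG, samples from the normalized geometric average of the teacher's probabilities over equivalent responses. It cancels every *balanced* signal, meaning every change in log probability whose average is the same on all equivalence classes.

The user of a sanitizer does not know the hidden signal, and so cannot check that it is balanced. What happens to the other signals therefore matters. Random rewriting is a fixed channel, so it can at worst leave a signal as strong as it was. SSG is a nonlinear map on distributions and comes with no such assurance.

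An example shows what can go wrong. A teacher fills a square table with two symbols, row by row, and tends to repeat its last symbol. Suppose transposing the table preserves the task. The teacher links horizontal neighbors and its transpose links vertical neighbors, so their geometric average links both. Sanitization has turned a Markov chain into a two-dimensional Ising model. A Markov chain responds mildly to a small preference for one symbol, whereas an Ising model can undergo a phase transition.

**Contributions.** We determine exactly when this effect can occur for Markov teachers. The threshold is $4$ for groups of order two, $27/8$ for order three, and decreases to $e$ as the order grows.

| Sensitivity to context | Worst-case amplification | Sampling, for fixed $k$ |
|---|---|---|
| $\lambda<\lambda_k$ | $\Theta(1)$ | polynomial time |
| $\lambda=\lambda_k$ | $\Theta(\sqrt n)$ | polynomial time |
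| $\lambda>\lambda_k$ | $\Theta(n)$ | NP-hard |

The upper bounds cover every finite vocabulary and every group that reorders positions or substitutes tokens. The lower bounds need only two tokens and hold for a suitable action of every group of order $k$. They apply to any method with the recovery guarantee of SSG. The proofs build on the theory of spin systems, as detailed in Section A. The critical case also requires a birthday bound for non-backtracking walks, which we prove uniformly in the degree by counting spanning trees.

## 2 Problem Setup

We fix the prompt and omit it from the notation. Responses are strings $y\in\Sigma^n$ over a finite vocabulary, and logarithms are natural.

### 2.1 Rewriting groups

A *rewriting group* is a finite group $\mathcal G$ acting on $\Sigma^n$ by maps of the form

$$(gy)_i=\phi_{g,i}\big(y_{\pi_g(i)}\big),$$

where $\pi_g$ permutes positions and each $\phi_{g,i}$ permutes tokens. Examples include reordering items, renaming identifiers, and swapping single-token synonyms. Write $\mathcal Rf(y)=|\mathcal G|^{-1}\sum_g f(gy)$. For a positive teacher distribution $P$, SSG samples from

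$$\widehat P(y)=\frac{\exp(\mathcal R\log P(y))}{C},$$

using $1/C\ge1$ proposals on average. Directly from this formula,

$$P'\propto Pe^{f}\quad\Longrightarrow\quad \widehat{P'}\propto\widehat P\,e^{\mathcal Rf}. \tag{1}$$

Call $f$ *balanced* if $\mathcal Rf$ is constant. Equation (1) gives the two guarantees of Anonymous (2027). *Cancellation* says that balanced tilts do not affect the output. *Recovery* says that a balanced tilt of an invariant distribution $P_\circ$ is mapped back to $P_\circ$.

**Proposition 1.** *Any procedure with the recovery guarantee has output law $\widehat P$ on every positive teacher $P$.*

Indeed, $\widehat P$ is invariant, and $P\propto\widehat Pe^f$ for the balanced function $f=\log P-\mathcal R\log P$. Our negative results are therefore consequences of the guarantee itself.

### 2.2 A model of the teacher

**Assumption 1.** *The teacher is a Markov chain, $P(y)=p_1(y_1)\prod_{t=2}^np_t(y_t\mid y_{t-1})$. Every factor is at least $b>0$, and for all $t$ and all tokens,*

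$$\frac{p_t(\beta\mid\alpha)}{p_t(\beta'\mid\alpha)}\le\lambda^2\,\frac{p_t(\beta\mid\alpha')}{p_t(\beta'\mid\alpha')}.$$

We call $\lambda>1$ the *sensitivity* and $b$ the *floor*. The floor ensures that any amplification we find does not come from nearly impossible tokens.

Our running example is the *sticky teacher* $P_0$ on $\{\pm1\}^n$. It starts with a fair coin and repeats its last token with probability $\lambda/(1+\lambda)$. A hidden preference of strength $\varepsilon$ changes it to

$$P_\varepsilon(y)\propto P_0(y)e^{\varepsilon m(y)},\qquad m(y)=\sum_i y_i. \tag{2}$$

### 2.3 Amplification of teacher-state information

Two teacher states give two distributions $P$ and $P'$. For fixed $b$, define

$$\mathrm{Amp}_n(\lambda,k)=\sup\frac{\mathrm D_{\rm KL}(\widehat{P'}\,\|\,\widehat P)}{\mathrm D_{\rm KL}(P'\,\|\,P)}.$$

The supremum ranges over vocabularies, distinct teachers satisfying Assumption 1, and rewriting groups with at most $k$ elements. We write $k=\infty$ when the group size is unrestricted. For random rewriting, the corresponding ratio is at most one. Finally, set

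$$\lambda_k=\Big(\frac{k}{k-1}\Big)^k\quad(2\le k<\infty),\qquad \lambda_\infty=e.$$

## 3 Sanitization Without Rejection

The rejection sampler can need exponentially many proposals for any $\lambda>1$ (Section 5). Up to the threshold, the Gibbs sampler avoids this cost.

**Algorithm 1** (one corrected response by local resampling)

> **Require:** scoring access to $P$, the group $\mathcal G$, and a number of steps $T$.
> Start from a fixed string $y$ chosen independently of the teacher.
> Repeat $T$ times: choose a uniform position $i$, and set $y_i=\beta$ with probability proportional to $\exp\big(\mathcal R\log P(y^{i\leftarrow\beta})\big)$.
> Return $y$.

Each step uses $|\Sigma||\mathcal G|$ scores and no teacher samples.

**Theorem 2.** *For every $T$, the output law of Algorithm 1 is exactly unchanged by balanced tilts of the teacher. Suppose also that Assumption 1 holds, $|\mathcal G|=k\ge2$, and $\gamma:=\log(\lambda_k/\lambda)\ge0$. Then the output is within total variation $\epsilon$ of $\widehat P$ once*

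$$T\ge c_0\min\{n,\,1+1/\gamma\}^{16}\;n\big(n\log(1/b)+\log(1/\epsilon)\big),$$

*where $c_0$ is an absolute constant.*

Stopping early affects how well the output approximates $\widehat P$, but never lets a balanced signal through. Section D gives the proof.

## 4 When SSG amplifies teacher-state dependence

### 4.1 The amplification threshold

**Theorem 3.** *Fix $k\in\{2,3,\dots,\infty\}$, $\lambda>1$, and $0<b\le1/(4\lambda^2)$. As $n\to\infty$,*

$$\mathrm{Amp}_n(\lambda,k)=\begin{cases}\Theta(1)&\lambda<\lambda_k,\\ \Theta(\sqrt n)&\lambda=\lambda_k,\\ \Theta(n)&\lambda>\lambda_k.\end{cases}$$

*In the first case, $\mathrm{Amp}_n(\lambda,k)\le b^{-3}\big(1+2/\log(\lambda_k/\lambda)\big)$ for every $n$.*

To see where the threshold comes from, note that $\widehat P$ superposes $k$ copies of the teacher's chain, each raised to the power $1/k$. A token now has up to $2k$ neighbors, and passes a disturbance to each with probability at most

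$$\tau=\frac{\lambda^{1/k}-1}{\lambda^{1/k}+1}.$$

A disturbance that arrives through one link can leave through $2k-1$ others. The equation $(2k-1)\tau=1$ is equivalent to $\lambda=\lambda_k$. Sections D and F prove the upper and lower bounds.

Above the threshold, a subliminal preference can become overt.

**Theorem 4.** *Let $\mathcal G$ be any group of order $k\ge2$, and let $\lambda>\lambda_k$. There is $c>0$ such that, for all large $n$, some action of $\mathcal G$ by permutations of positions has the following property. Let $S$ be a uniform sign, let $0<\varepsilon\le1/2$, and draw $Y\sim P_{S\varepsilon}$ and $\widehat Y\sim\widehat{P}_{S\varepsilon}$. Then*

$$\mathrm I(S;Y)\le\frac{\lambda n\varepsilon^2}{2},\qquad \Pr\big(S\,m(\widehat Y)\ge cn\big)\ge1-\frac{e^{-c\varepsilon n}}{c}.$$

*The same holds for the group of all reorderings when $\lambda>e$.*

For $\varepsilon=n^{-3/4}$, we get $\mathrm I(S;Y)\to0$ and $\mathrm I(S;\widehat Y)\to\log2$. Detecting the state takes $\Omega(\sqrt n)$ raw or randomly rewritten responses. One sanitized response reveals it by majority vote.

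This is consistent with the results of Anonymous (2027). The preference (2) is unbalanced, so their cancellation theorem does not apply. Their Theorem 11 bounds the residual in terms of the range of the averaged tilt, here $2n\varepsilon$, and does not compare it with the information in the raw data.

### 4.2 The computational threshold

**Theorem 5.** *Fix a group $\mathcal G$ of order $k\ge2$ and $\lambda>\lambda_k$. Consider inputs consisting of an action of $\mathcal G$ on positions and a binary teacher with rational transition probabilities, sensitivity $\lambda$, and floor $1/(1+\lambda)$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm samples within total variation $1/2$ of $\widehat P$ on all such inputs.*

The obstacle persists even though the teacher is fully known and every orbit can be enumerated. Section G gives the proof.

## 5 Examples

Each example uses the sticky teacher.

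**Swapping synonyms.** Let the one nontrivial rewrite flip all tokens in even positions. Then $\widehat P_0$ is uniform and $C=\big(2\sqrt\lambda/(1+\lambda)\big)^{n-1}$. Rejection sampling takes exponential time for every $\lambda>1$.

**Transposing a table.** Apart from the links that wrap around rows and columns, $\widehat P_0$ is the square-lattice Ising model with coupling $\frac14\log\lambda$. The critical point of that model corresponds to $\lambda=3+2\sqrt2$ (Onsager, 1944). By Theorem 4, other involutions are already unstable for every $\lambda>4$.

**Reordering a list.** For the group of all reorderings, $\mathcal R(y_iy_{i+1})=(m^2-n)/(n(n-1))$. Hence

$$\widehat P_0(y)\propto\exp\Big(\frac{\log\lambda}{2n}\,m(y)^2\Big). \tag{3}$$

This is the Curie–Weiss model. Linear amplification begins once the repeat probability exceeds $e/(1+e)\approx0.731$.

## 6 Discussion

Exact recovery from balanced signals can force the amplification of unbalanced ones. For Markov teachers, the risk is controlled by the teacher's sensitivity and the number of rewrites, neither of which requires identifying the hidden state.

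Our positive results concern first-order chains and do not certify a transformer. The negative results hold in any teacher class containing two-token chains. For fixed $k$ they are worst-case over actions, so a particular group may remain stable beyond $\lambda_k$. Whether practical paraphrasers enter the unstable regime is an empirical question that we have not tested.

## 7 AI Disclosure

This paper, including its proofs, was written by an AI system.

## A Additional Related Work

**Sanitization.** The closest work is Anonymous (2027), which supplies the corrected distribution, its guarantees, and the rejection sampler. That paper and the empirical work cited above study how much of a signal survives. We know of no earlier analysis of amplification by SSG or of the computational hardness of its target distribution.

**Uniqueness thresholds.** The equation $(2k-1)\tau=1$ is the classical Ising threshold on the $2k$-regular tree. Sly (2010) and Sly & Sun (2014) prove hardness beyond tree thresholds by reducing from maximum cut with two-phase gadgets. We follow their strategy, but need instances that decompose into $k$ paths, which no $2k$-regular graph does. Our constructions use the first-moment approach of Mossel et al. (2009), applied to random paths.

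**Correlations and mixing.** Lemma 6 uses the recursive coupling of Goldberg et al. (2005) to obtain a self-avoiding-walk bound of the kind Fisher (1967) proved for the Ising model. Passing from couplings to variances is standard (Blanca et al., 2022). Chen et al. (2025) establish the $\sqrt n$ correlation scale for the critical Ising model. We obtain it for arbitrary vocabularies, fields, and edge interactions. Our mixing proof adapts the edge tilting of Chen et al. (2026), within the framework of Chen & Eldan (2022), to larger vocabularies. Multi-spin mixing near the threshold is also studied in arXiv:2612.26738. We have not optimized the mixing time and claim no new subcritical mixing result for spin systems.

**Birthday bounds.** Dozier (2025) proves a birthday paradox for non-backtracking walks at fixed degree, addressing a conjecture of Alon and Peres. Unrestricted groups require a constant independent of the degree, which Lemma 8 provides.

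## B Correlations in the corrected distribution

A *$(d,\mu)$-system* is a positive distribution

$$\nu(\sigma)\propto\prod_v w_v(\sigma_v)\prod_{e=uv}\psi_e(\sigma_u,\sigma_v)$$

on a loopless multigraph $H$ of maximum degree at most $d$, such that

$$\psi_e(\alpha,\beta)\psi_e(\alpha',\beta')\le\mu^2\psi_e(\alpha,\beta')\psi_e(\alpha',\beta).$$

Conditioning on some vertices gives a $(d,\mu)$-system on the remaining ones. If $|\mathcal G|=k$, each factor $P(gy)^{1/k}$ contributes one path through the positions. Thus $\widehat P$ is a $(2k,\lambda^{1/k})$-system.

Put $\tau=(\mu-1)/(\mu+1)$. If the density of one distribution with respect to another lies in $[l,u]$, with $l<u\le\mu^2l$, convexity gives

$$\mathrm{TV}\le\frac{(u-1)(1-l)}{u-l}\le\frac{\sqrt u-\sqrt l}{\sqrt u+\sqrt l}\le\tau. \tag{4}$$

Let $\chi_H(v)=\sum_\omega\tau^{|\omega|}$, summed over self-avoiding paths from $v$. Here $|\omega|$ counts edges, parallel edges are distinguished, and the empty path is included.

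**Lemma 6.** *The laws $\nu(\cdot\mid\sigma_v=\alpha)$ and $\nu(\cdot\mid\sigma_v=\alpha')$ can be coupled with expected Hamming distance at most $\chi_H(v)$.*

*Proof.* We induct on the number of vertices. List the edges at $v$ as $vu_1,\dots,vu_j$. Let $\nu_i$ be the system on $H-v$ in which the first $i$ of these edges see $\alpha'$ at $v$ and the others see $\alpha$.

The density $\nu_i/\nu_{i-1}$ depends only on $\sigma_{u_i}$ and varies by a factor of at most $\mu^2$. By (4), we can couple the values at $u_i$ so that they differ with probability at most $\tau$. The two systems have the same conditional laws given $\sigma_{u_i}$. If the values agree, couple the rest identically. Otherwise use the induction hypothesis. The expected distance is at most $\tau\chi_{H-v}(u_i)$.

The triangle inequality now gives the bound $1+\tau\sum_i\chi_{H-v}(u_i)=\chi_H(v)$. □

Let $W=\min\{n,\max_v\chi_H(v)\}$, where $H$ has at most $n$ vertices.

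**Lemma 7.** *Let $A_1,A_2,\dots$ be sets of at most two vertices, with each vertex in at most $D$ of them. For functions $f_i(\sigma_{A_i})$ and any function $F$,*

$$\mathrm{Var}\Big(\sum_if_i\Big)\le2DW\sum_i\mathrm{Var}(f_i),\qquad \sum_i\mathrm{Var}\big(\mathbb E[F\mid\sigma_{A_i}]\big)\le2DW\,\mathrm{Var}(F).$$

*Proof.* On tuples of mean-zero functions, define $(\Psi f)_i=\mathbb E[\sum_jf_j\mid\sigma_{A_i}]$. This operator is self-adjoint, and $\langle f,\Psi f\rangle=\mathrm{Var}(\sum_jf_j)$.

Consider the norm $\|f\|=\max_j(\max f_j-\min f_j)$. The function $\sum_jf_j$ is $D\|f\|$-Lipschitz in Hamming distance. Changing the values on $A_i$ one at a time and applying Lemma 6 gives $\|\Psi f\|\le2DW\|f\|$. All eigenvalues are therefore at most $2DW$, which proves the first inequality. The second is the same bound for the adjoint of $f\mapsto\sum_jf_j$. □

**Lemma 8.** *If $d\ge3$ and $\tau\le1/(d-1)$, then $\chi_H(v)\le c_1\sqrt n$ for an absolute constant $c_1$.*

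Section C proves this lemma. Now take $d=2k\ge4$, $\mu=\lambda^{1/k}$, and $\gamma=\log(\lambda_k/\lambda)\ge0$. The function $u\mapsto(2k-1)\tanh(u/2k)$ equals one at $\log\lambda_k$, and has derivative at least $\frac34\cdot\frac89=\frac23$ on $[0,\log\lambda_k]$. Hence $1-(d-1)\tau\ge2\gamma/3$. Counting paths gives $\chi_H(v)\le1+d\tau/(1-(d-1)\tau)$, and $d\tau\le4/3$. Therefore

$$W\le\min\{n,\ 1+2/\gamma,\ c_1\sqrt n\}. \tag{5}$$

## C Proof of the birthday bound

*Proof of Lemma 8.* Put $z=1/(d-1)\le1/2$. We may assume $\tau=z$. Take two copies of $H$, and join each vertex to its twin by enough parallel edges to reach degree $d$. This only increases $\chi_H(v)$. Passing to a component, we may assume that $H$ is connected and $d$-regular, with at most $2n$ vertices.

Let $\mathcal T$ be a uniform spanning tree. It contains exactly one path from $v$ to each vertex, so

$$\sum_\omega\Pr(\omega\subseteq\mathcal T)\le2n. \tag{6}$$

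**Step 1: the probability that the tree contains a path.** Fix a self-avoiding path $\omega=(\omega_0,\dots,\omega_\ell)$ from $v$, with $\ell\ge1$. An *ear* is a non-backtracking walk of positive length that starts and ends on $\omega$, uses no edge of $\omega$, and has no interior vertex on $\omega$. Set $\Xi(\omega)=\sum_{\text{ears}}z^{2\,\text{length}}$. We claim that

$$\Pr(\omega\subseteq\mathcal T)\ge\frac\ell3\,z^\ell\,e^{-1-2\Xi(\omega)}. \tag{7}$$

Let $\Lambda$ be the Schur complement of the Laplacian of $H$ onto the vertices of $\omega$. It is the Laplacian of a connected weighted graph, with $\Lambda_{i,i+1}\le-1$. All its cofactors have a common value $\kappa$. The matrix-tree theorem, applied to $H$ and to $H$ with $\omega$ contracted, gives $\Pr(\omega\subseteq\mathcal T)=1/\kappa$.

The entry $\Lambda_{ii}$ is a sum over the edges at $\omega_i$. Each edge contributes the probability that simple random walk, started at its other end, first meets $\omega$ somewhere other than $\omega_i$. An edge of $\omega$ contributes one.

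For any other edge, lift the walk to the $d$-regular covering tree, rooted over $\omega_i$. In this tree a vertex at distance $r$ is hit with probability $z^r$, so the walk reaches the root with probability $z$. If it meets another lift of $\omega$ beforehand, the first such lift is the endpoint of an ear. For an ear of length $r$, visiting its endpoint and then the root has probability at most $z^{r-1}z^r$. The edge thus contributes at most $1-z+\sum z^{2r-1}$, summed over the ears that begin with it. Since $d(1-z)=(1-z^2)/z$,

$$\operatorname{tr}\Lambda\le(\ell+1)\frac{1-z^2}{z}+2z\ell+\frac{\Xi}{z}.$$

Let $B_{ij}=z^{|i-j|}$. The off-diagonal entries of $\Lambda$ are nonpositive, so $\operatorname{tr}(B\Lambda)\le\operatorname{tr}\Lambda-2z\ell$. The matrix $B$ is positive definite, with

$$\det B=(1-z^2)^\ell,\qquad \mathbf 1^\top B^{-1}\mathbf 1=1+\ell\,\frac{1-z}{1+z}\ge\frac\ell3.$$

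The product of the $\ell$ positive eigenvalues of $B\Lambda$ is $\operatorname{tr}\operatorname{adj}(B\Lambda)=\kappa\det B\cdot\mathbf 1^\top B^{-1}\mathbf 1$. By the arithmetic–geometric mean inequality,

$$\kappa(1-z^2)^\ell\,\frac\ell3\le\Big(\frac{\operatorname{tr}(B\Lambda)}{\ell}\Big)^\ell\le\Big(\frac{1-z^2}{z}\Big)^\ell\Big(1+\frac{1+2\Xi}{\ell}\Big)^\ell.$$

This proves (7).

**Step 2: typical paths have small ear weight.** Run the non-backtracking random walk from $v$, and let $\zeta$ be the first time it repeats a vertex. With $\mathcal F_i$ its history up to time $i$, define

$$U=\sum_{0\le i<\zeta}\ \sum_{r\ge1}z^r\Pr(\zeta\le i+r\mid\mathcal F_i).$$

Then $\mathbb EU=\sum_rz^r\sum_i\Pr(i<\zeta\le i+r)\le\sum_rrz^r\le2$. In particular, $\Pr(U>8)\le1/4$.

Let $\omega$ consist of the first $\ell<\zeta$ steps. An ear of length $r$ from $\omega_i$ to some $\omega_j$ with $j\le i$ is a possible continuation at time $i$. It has conditional probability at least $\frac23z^r$ and forces $\zeta\le i+r$. Distinct ears of the same length from $\omega_i$ are disjoint events. These ears therefore contribute at most $\frac32U$ to $\Xi$. Every other ear is the reversal of one of them, so $\Xi(\omega)\le3U$.

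**Step 3: conclusion.** The sequence $q_\ell=\Pr(\zeta>\ell,\ U\le8)$ is nonincreasing. The walk follows any given path of length $\ell$ with probability at most $z^\ell$, so (6) and (7) give $\sum_\ell\ell q_\ell=O(n)$. Hence $q_L\le1/4$ for some $L=O(\sqrt n)$, and $\Pr(\zeta>L)\le1/2$ from every starting vertex.

Forbidding one initial edge raises this probability by a factor of at most $d/(d-1)\le3/2$. Applying the bound to consecutive blocks gives $\Pr(\zeta>jL)\le(3/4)^j$. Finally, $\chi_H(v)\le\frac d{d-1}\mathbb E\zeta\le6L$. All constants are absolute. □

## D Proofs of the upper bounds

*Proof of the upper bounds in Theorem 3.* The trivial group has ratio one. Since $\lambda_k$ decreases with $k$ and the constants in (5) are absolute, it suffices to treat a group of finite order exactly $k\ge2$.

Write $f=\log(P'/P)=\sum_tf_t$, where $f_t=\log(p'_t/p_t)$. For $u\in[0,1]$, let $\nu_u\propto\widehat Pe^{u\mathcal Rf}$. This is the geometric interpolation between $\widehat P$ and $\widehat{P'}$, so it is an invariant $(2k,\lambda^{1/k})$-system. Jensen's inequality, invariance, and Lemma 7 with $D=2$ give

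$$\mathrm{Var}_{\nu_u}(\mathcal Rf)\le\mathrm{Var}_{\nu_u}(f)\le4W\sum_t\|f_t\|_\infty^2.$$

Consequently,

$$\mathrm D_{\rm KL}(\widehat{P'}\|\widehat P)=\int_0^1u\,\mathrm{Var}_{\nu_u}(\mathcal Rf)\,du\le2W\sum_t\|f_t\|_\infty^2.$$

Under $P'$, every token has probability at least $b$ at every position. Also $|p'_t-p_t|\ge b|f_t|$ entrywise. The chain rule and Pinsker's inequality give

$$\mathrm D_{\rm KL}(P'\|P)\ge2b^3\sum_t\|f_t\|_\infty^2.$$

The ratio is thus at most $W/b^3$. Use (5) when $\lambda\le\lambda_k$, and $W\le n$ otherwise. □

*Proof of Theorem 2.* Each update is a conditional distribution of $\widehat P$, so (1) proves the first claim.

For the second, let $\nu=\widehat P$ and $\mu=\lambda^{1/k}$. Fix a token $\alpha_0$, divide $\psi_e(\alpha,\beta)$ by $\psi_e(\alpha_0,\beta)$, and then divide each row by its minimum. The removed factors can be absorbed into the vertex weights. We may therefore assume $1\le\psi_e\le\mu^2$.

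Draw $\sigma\sim\nu$. Given $\sigma$, equip each edge $e$ with an independent Poisson clock of rate $\log\psi_e(\sigma_e)$. Whenever it rings, reveal $e$ and both endpoint values. Let $\nu_t$ be the posterior law of $\sigma$ at time $t\in[0,1]$. The likelihood is $\prod_e\psi_e(\sigma_e)^{-t}$ times a function of the revealed values. Thus $\nu_t$ is a $(2k,\mu^{1-t})$-system on the unrevealed vertices, and $\nu_1$ is a product measure.

For any $F$, the martingale $\nu_t(F)$ is differentiable between jumps. It jumps by $\nu_t(F\mid\sigma_e=\xi)-\nu_t(F)$ at rate $\nu_t(\sigma_e=\xi)\log\psi_e(\xi)$. Lemma 7 with $D=2k$ gives

$$-\frac d{dt}\mathbb E\,\mathrm{Var}_{\nu_t}F\le2\log\mu\;\mathbb E\sum_e\mathrm{Var}_{\nu_t}\big(\nu_t(F\mid\sigma_e)\big)\le8W_t\log\lambda\;\mathbb E\,\mathrm{Var}_{\nu_t}F,$$

where $W_t=\min\{n,\,1+2/(\gamma+t\log\lambda)\}$ by (5). Hence $\mathrm{Var}_\nu F\le\Gamma\,\mathbb E\,\mathrm{Var}_{\nu_1}F$, with

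$$\Gamma=\exp\Big(8\int_0^{\log\lambda}\min\Big\{n,\,1+\frac2{\gamma+u}\Big\}du\Big)\le c_0\min\{n,1+1/\gamma\}^{16}.$$

The last step uses $\lambda\le4$. The Efron–Stein inequality for $\nu_1$ and the law of total variance give

$$\mathbb E\,\mathrm{Var}_{\nu_1}F\le\sum_v\mathbb E_\nu\mathrm{Var}_\nu(F\mid\sigma_{-v}).$$

The Gibbs sampler therefore has spectral gap at least $1/(\Gamma n)$. It is reversible with nonnegative spectrum, and $\min\widehat P\ge b^n$ because $C\le1$. Its total variation error after $T$ steps is at most $b^{-n}e^{-T/(\Gamma n)}$. □

## E Building spin systems from rewrites

From here on, constants may depend on $k$ and $\lambda$.

**Lemma 9.** *Let $|\mathcal G|=k$. For each $g\in\mathcal G$, let $L_g$ be a Hamilton path on a set $V$, with edge couplings $|J_e|\le(\log\lambda)/2k$. Put $E_g(\sigma)=\sum_{e=uv\in L_g}J_e\sigma_u\sigma_v$ and $\nu\propto\exp\sum_gE_g$ on $\{\pm1\}^V$. There are a teacher with sensitivity $\lambda$ and floor $1/(1+\lambda)$, and an action of $\mathcal G$ on its $k|V|$ positions, such that $\widehat P=\nu^{\otimes k}$.*

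*Proof.* A response consists of blocks $y^h\in\{\pm1\}^V$, indexed by $h\in\mathcal G$. The teacher writes block $h$ in the order given by $L_h$. It starts with a fair coin and uses transitions $p(\beta\mid\alpha)\propto e^{kJ_e\alpha\beta}$. These have the required sensitivity and floor. Set $(gy)^h=y^{g^{-1}h}$. Up to an additive constant,

$$\mathcal R\log P(y)=\frac1k\sum_g\sum_hkE_h(y^{g^{-1}h})=\sum_{h'}\sum_hE_h(y^{h'}).\qquad\square$$

A union of vertex-disjoint paths can serve as $L_g$, since edges of coupling zero complete it to a Hamilton path.

**Lemma 10.** *Fix $k\ge2$ and $K>0$, and put $\mu=e^{2K}$ and $\mu_*=k/(k-1)$. For large $N$, there are $k$ Hamilton paths on $N$ vertices whose model $\nu$, with all couplings equal to $K$, satisfies*

$$\mathbb E_\nu m^2=\Omega(N^2)\ \text{ if }\mu>\mu_*,\qquad \mathbb E_\nu m^2=\Omega(N^{3/2})\ \text{ if }\mu=\mu_*.$$

*Proof.* Choose the paths independently and uniformly. Let $q$ be the law of $m$ under the sticky chain of length $N$ and sensitivity $\mu$, and let $r$ be its law under fair coins.

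Reading a fixed $\sigma$ along a random path gives a uniform string with the same value $j$ of $m$. The expected weight that the path assigns to $\sigma$ is therefore proportional to $q(j)/r(j)$. The expected unnormalized weight of $\{m=j\}$ is then proportional to

$$a(j)=\frac{q(j)^k}{r(j)^{k-1}}.$$

If $\sum_ja(j)(j^2-x)\ge0$, some choice of paths has $\mathbb E_\nu m^2\ge x$. It suffices to bound the second moment of the normalized measure $a$.

Put $F(u)=\log\sum_jq(j)e^{uj}$ and $q_u(j)=q(j)e^{uj-F(u)}$. With $p=\mu/(1+\mu)$, the tilted transfer matrix has top eigenvalue

$$p\cosh u+\sqrt{p^2\sinh^2u+(1-p)^2}=1+\mu u^2/2+O(u^4).$$

Its Perron vector has comparable entries for $|u|\le2$. Uniformly in that range,

$$F(u)=\mu Nu^2/2+O(1+Nu^4). \tag{8}$$

Note that $q(j)e^{uj}=a(j)^{1/k}\big(r(j)e^{\mu_*uj}\big)^{1/\mu_*}$. Hölder's inequality and $\cosh x\le e^{x^2/2}$ give, for every set $I$,

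$$a(I)\ge q_u(I)^k\exp\Big(\tfrac12kN(\mu-\mu_*)u^2-O(1+Nu^4)\Big). \tag{9}$$

*Above the threshold.* Taking a small constant $u$ in (9) shows that $a$ has total mass $e^{\Omega(N)}$. For attainable $j$, we have $r(j)\ge e^{-j^2/N}/(N+1)$. The mass of $\{|j|\le\delta N\}$ is thus at most $(N+1)^ke^{k\delta^2N}$. For small $\delta$ this is a vanishing fraction of the total.

*At the threshold.* Let $0\le u\le N^{-1/4}$. By (8),

$$\mathbb E_{q_u}\exp\big(\pm(m-\mu Nu)/\sqrt N\big)=O(1).$$

So $q_u$ gives mass at least $1/2$ to an interval of length $O(\sqrt N)$ centered at $\mu Nu$. By (9), that interval has $a$-mass $\Omega(1)$. Varying $u$ gives $\Omega(N^{1/4})$ disjoint intervals, so the total mass is $\Omega(N^{1/4})$.

Under the tilted chain, the odd spins are independent given the even spins, and each takes either value with probability bounded below. Each can be represented as a fair coin with fixed positive probability, so $\max_jq_u(j)=O(N^{-1/2})$. For attainable $0\le j\le N^{3/4}$, take $u=j/(\mu N)$. Equation (8) and Stirling's formula give

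$$q(j)=O\big(N^{-1/2}e^{-j^2/(2\mu N)}\big),\qquad r(j)=\Theta\big(N^{-1/2}e^{-j^2/(2N)}\big). \tag{10}$$

Since $k/\mu=k-1$, the exponentials cancel and $a(j)=O(N^{-1/2})$. By symmetry, $\{|j|\le\delta N^{3/4}\}$ carries less than half of the total mass when $\delta$ is small. □

## F Proofs of the amplification lower bounds

*Proof of the lower bounds in Theorem 3.* The trivial group gives $\mathrm{Amp}_n\ge1$. For $\lambda\ge\lambda_k$ we use the teachers (2), with $|\varepsilon|\le1/2$.

The distribution $P_\varepsilon$ is a Markov chain. Its transitions are those of $P_0$, reweighted by $e^{\varepsilon\beta}V_t(\beta)$, where

$$V_t(\beta)=\mathbb E_{P_0}\big[e^{\varepsilon\sum_{i>t}y_i}\mid y_t=\beta\big].$$

Reweighting preserves the sensitivity. Since $V_t(1)/V_t(-1)\in[1/\lambda,\lambda]$, the floor is at least $1/(1+e\lambda^2)\ge b$.

By (4), $\mathbb E[y_t\mid y_{t-1}]$ is affine with slope at most $\rho=(\lambda-1)/(\lambda+1)$ in absolute value. Thus $|\mathrm{Cov}(y_i,y_j)|\le\rho^{|i-j|}$, and

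$$\mathrm{Var}_{P_\varepsilon}(m)\le n\,\frac{1+\rho}{1-\rho}=\lambda n. \tag{11}$$

We next find actions on positions for which

$$\mathbb E_{\widehat P_0}m^2=\Omega(n^2)\ \text{ if }\lambda>\lambda_k,\qquad \mathbb E_{\widehat P_0}m^2=\Omega(n^{3/2})\ \text{ if }\lambda=\lambda_k. \tag{12}$$

For finite $k$, apply Lemmas 9 and 10 with $N=\lfloor n/k\rfloor$ and $K=(\log\lambda)/2k$. Append $n-kN$ fair coins, fixed by the group. The log probability of this teacher differs from $\log P_0$ by a constant and at most $2k$ terms of the form $\frac12(\log\lambda)y_iy_{i+1}$. Averaging does not increase the range of this difference. By (1), $\widehat P_0$ is pointwise at least $\lambda^{-2k}$ times the product of $\nu^{\otimes k}$ and the fair coins. The blocks of this product are independent and centered, which proves (12).

For $k=\infty$, use (3). The law of $m$ is proportional to $r(j)\lambda^{j^2/(2n)}$, with $r$ now defined for $n$ coins. At $\lambda=e$, these weights are comparable throughout $|j|\le n^{3/4}$ by (10). For $\lambda>e$, Stirling's formula gives weight $e^{\Omega(n)}$ when $j$ is a small constant multiple of $n$, while $\{|j|\le\delta n\}$ has weight at most $\lambda^{\delta^2n/2}$. Both cases give (12).

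Permuting positions preserves $m$, so $\widehat P_\varepsilon\propto\widehat P_0e^{\varepsilon m}$. Also, $\widehat P_0$ is symmetric under a global sign flip. Therefore

$$\lim_{\varepsilon\to0}\frac{\mathrm D_{\rm KL}(\widehat P_\varepsilon\|\widehat P_0)}{\mathrm D_{\rm KL}(P_\varepsilon\|P_0)}=\frac{\mathrm{Var}_{\widehat P_0}(m)}{\mathrm{Var}_{P_0}(m)}\ge\frac{\mathbb E_{\widehat P_0}m^2}{\lambda n}.\qquad\square$$

*Proof of Theorem 4.* By symmetry and (11),

$$\mathrm I(S;Y)\le\mathrm D_{\rm KL}(P_\varepsilon\|P_0)=\int_0^\varepsilon u\,\mathrm{Var}_{P_u}(m)\,du\le\lambda n\varepsilon^2/2.$$

Since $|m|\le n$, equation (12) and symmetry give $c>0$ with $\widehat P_0(m\ge2cn)\ge c$. Hence

$$\widehat P_\varepsilon(m<cn)\le\frac{e^{\varepsilon cn}}{\mathbb E_{\widehat P_0}e^{\varepsilon m}}\le\frac{e^{-c\varepsilon n}}c.$$

The case $S=-1$ is symmetric. □

## G Proof of hardness

*Proof of Theorem 5.* Decrease $\lambda$ to a rational number above $\lambda_k$, and put $K=(\log\lambda)/2k$. Choose $K_0<K$ with $e^{2K_0}>k/(k-1)$ and $e^{2kK_0}$ rational.

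**Step 1: a gadget with free endpoints.** Take the paths $L_1,\dots,L_k$ of Lemma 10 at coupling $K_0$, and orient $L_1$. With $\theta=\tanh K$ and $\theta_0=\tanh K_0$, write each edge weight on $L_1$ as

$$1+\theta_0\sigma_u\sigma_v=\frac{\theta_0}\theta(1+\theta\sigma_u\sigma_v)+\Big(1-\frac{\theta_0}\theta\Big).$$

Expanding the product, in the manner of Edwards & Sokal (1988), defines a joint law of $\sigma$ and the set $D$ of edges that take the second term. Given $D$, the couplings are zero on $D$, $K$ on the rest of $L_1$, and $K_0$ on the other paths. Given $\sigma$, an edge belongs to $D$ with probability $p_\pm=(1-\theta_0/\theta)/(1\pm\theta_0)$, according as its endpoints agree or disagree.

Call the first endpoint of each edge of $D$ a *port*, and let $\Pi$ be the set of ports. Along $L_1$, the first endpoints of disagreeing edges alternate in sign. Hence

$$\mathbb E\Big[\sum_{v\in\Pi}\sigma_v\,\Big|\,\sigma\Big]=p_+m(\sigma)+O(1).$$

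By Jensen's inequality and Lemma 10, some fixed $D$ has $\mathbb E[(\sum_{v\in\Pi}\sigma_v)^2\mid D]=\Omega(N^2)$. The model for this $D$ is our gadget. It has $\Omega(N)$ ports, and its average port spin $\xi$ has second moment bounded below. Each component of $L_1-D$ contains at most one port, at an end.

Along a subsequence of $N$, the law of $\xi$ converges weakly to a symmetric law on $[-1,1]$. Let $\xi_*>0$ be the largest point of its support.

**Step 2: the reduction.** For a cubic graph with $h$ vertices and edge set $E$, define

$$\Phi(x)=-\frac1{|E|}\sum_{uv\in E}x_ux_v,\qquad \Phi_*=\max_{x\in[-1,1]^h}\Phi(x).$$

The function $\Phi$ is affine in each coordinate, so any $x$ can be rounded to a cut without decreasing it. Maximum cut on cubic graphs is APX-hard (Alimonti & Kann, 2000). Thus there is $\delta>0$ for which finding $x$ with $\Phi(x)\ge\Phi_*-2\delta$ is NP-hard.

Fix the following constants in order.

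1. Put $\eta=\xi_*^2\delta/8$, and choose $0<J\le\min\{\eta,K\}$ with $e^{2kJ}$ rational.
2. Choose $p>0$ with $\Pr(|\xi-\xi_*|<\eta)\ge p$ for all large $N$ in the subsequence.
3. Choose an integer $Q$ with $\eta JQ\ge\log(4/p)$.
4. Choose such an $N$ large enough that $\Pr(|\xi|>\xi_*+\eta)\le e^{-6JQ}$, and that $3Q$ independent uniform ports are distinct with probability at least $1/2$.

Place a gadget at each vertex of the cubic graph. For each $uv\in E$, join $Q$ ports of gadget $u$ to $Q$ ports of gadget $v$ in pairs, with coupling $-J$. The $3Q$ ports used in each gadget form a uniformly random list of distinct ports.

The new edges form a matching on ports. Together with the copies of $L_1-D$, they form vertex-disjoint paths. By Lemma 9, the resulting Ising model is the law of one block of $\widehat P$ for a permitted input of size $O(h)$.

**Step 3: a sample reveals a good cut.** Let $\xi_u$ be the average port spin of gadget $u$, and let $x_u$ be $\xi_u/\xi_*$ clipped to $[-1,1]$. Let $\mathcal B$ be the event $\Phi(x)<\Phi_*-\delta$. Put $R=JQ|E|$ and

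$$Z(\mathcal B)=\mathbb E_\sigma\Big[\mathbf 1_{\mathcal B}\exp\Big(-J\sum_{\text{new }ij}\sigma_i\sigma_j\Big)\Big],$$

where $\sigma$ is drawn from independent gadgets. Define $Z$ in the same way without the indicator. In the coupled model, $\mathcal B$ has probability $Z(\mathcal B)/Z$.

For fixed $\sigma$ and independent uniform ports, Hoeffding's lemma bounds the expected weight of a new edge by $\exp(-J\xi_u\xi_v+J^2/2)$. Requiring distinct ports costs a factor of at most $2^h$. If $w$ gadgets have $|\xi_u|>\xi_*+\eta$, then

$$\Phi(\xi)\le\xi_*^2\Phi(x)+2\eta+6w/|E|.$$

Our choice of $N$ gives $\mathbb E_\sigma e^{6JQw}\le2^h$. Averaging over ports therefore yields

$$\mathbb EZ(\mathcal B)\le4^h\exp\big(R(\xi_*^2(\Phi_*-\delta)+3\eta)\big). \tag{13}$$

For a lower bound on $Z$, let $x^*\in\{\pm1\}^h$ be optimal. Let $\mathcal A$ be the event that $|\xi_u-\xi_*x_u^*|<\eta$ for all $u$. It has probability at least $p^h$ under independent gadgets. Jensen's inequality gives $Z\ge p^he^{RX}$, where $X$ is the average of $\mathbb E_\sigma[-\sigma_i\sigma_j\mid\mathcal A]$ over the new edges.

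Over the choice of ports, $\mathbb EX=\mathbb E_\sigma[\Phi(\xi)\mid\mathcal A]\ge\xi_*^2\Phi_*-2\eta$. Changing one gadget's list changes $X$ by at most $6/|E|$, so $\mathrm{Var}(X)=O(1/h)$. Thus $X\ge\xi_*^2\Phi_*-3\eta$ with probability $1-o(1)$. Combining this with (13) and Markov's inequality, with probability $1-o(1)$,

$$\frac{Z(\mathcal B)}Z\le h\Big(\frac4p\Big)^he^{-R(\xi_*^2\delta-6\eta)}\le he^{-\eta R}=o(1).$$

A sampler with total variation error at most $1/2$ therefore gives $\Phi(x)\ge\Phi_*-\delta$ with probability at least $1/2-o(1)$. Each $x_u$ ranges over a fixed finite set, so fixed rational approximations lose at most a further $\delta$. Rounding gives a cut with value at least $\Phi_*-2\delta$. The value of a cut can be checked in polynomial time, so repetition gives $\mathsf{NP}=\mathsf{RP}$. □
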